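# A Short Proof of the $\mathcal L_2$-Gain Theorem for Hierarchical Wind Turbine Control

Claude

*Autonomous unpublished manuscript*

*This paper gives a short proof of the theorem of Ameli and Anubi that bounds the $\mathcal L_2$-gain from the wind disturbance to the rotor speed error under saturated pitch control. The hypotheses are those of their proof: bounded plant sensitivities, a lower bound on the control effectiveness, and a sector bound on the saturation along the trajectory. With a suitable weight in the energy function, the dissipation inequality for the rotor speed error follows directly from $2pq\le p^2+q^2$. No auxiliary output or filter estimate is needed, and the required control gain is strictly smaller. An example shows that the sector bound, which is implicit in the original statement, cannot be dropped. The same device proves convergence of the pitch tracking error for a constant fault and a constant pitch command.*

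## 1 Introduction

Above the rated wind speed, a wind turbine holds its rotor speed by pitching its blades. The quality of this regulation can be measured by the $\mathcal L_2$-gain from the wind fluctuation to the speed error. In [1], a saturated proportional-integral (PI) law is designed for the rotor, and an adaptive law for the faulty actuators. The main result, [1, Theorem 1], gives a control gain that makes the $\mathcal L_2$-gain at most a prescribed $\gamma$. In [2], the same argument is used without saturation.

These are the only proofs of the theorem that we know, and both are indirect. They replace the speed error by a filtered error, using a norm comparison stated in terms of a transfer function. They then expand the derivative of an energy function, complete two squares whose coefficients depend on the uncertain parameters, and bound the remainder.

Related results are known for general PI loops. In [3], quadratic Lyapunov functions depending on the controller gains give stabilizing regions for uncertain non-affine plants. In [4], the exact region for uniform exponential regulation is found for first-order plants with at least two channels, again with a quadratic function. In the notation below, that region is $k\varphi>\bar\rho_\omega+\psi$, which is the disturbance-free, unsaturated form of our condition. However, these results concern regulation and not the $\mathcal L_2$-gain. In [5], $\gamma$-dissipativity of PI loops is studied, but through a Hamilton–Jacobi inequality and matrix conditions.

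The controllers and the general form of the energy functions used here come from [1]. Gain-dependent weights and the disturbance-free threshold appear in [3, 4]. This paper contributes (i) a weight that reduces the proof of [1, Theorem 1] to one direct estimate, under a weaker gain condition, (ii) an example showing that the sector bound used in both proofs cannot be omitted, and (iii) a short proof of the low-level result of [1], with constant fault and command as in the proof there.

Section 2 fixes the notation, and Section 3 recalls the model. Section 4 contains the proofs. Section 5 compares the gain conditions numerically, and Sections 6 and 7 conclude.

## 2 Notation and Preliminary

For a scalar signal $y$, write $\|y\|_T^2=\int_0^T y^2\,dt$ and $\|y\|_2^2=\int_0^\infty y^2\,dt$. The space $\mathcal L_{2e}$ consists of the signals with $\|y\|_T<\infty$ for every finite $T$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

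**Definition 1** ($\gamma$-dissipativity [6]). A system with input $w$ and output $e$ is $\gamma$-dissipative along a class of solutions if some function $S\ge0$ of the state, vanishing at the origin, satisfies $\dot S\le\gamma^2w^2-e^2$ along them.

Integration then gives $\|e\|_T^2\le\gamma^2\|w\|_T^2+S|_{t=0}$. This is finite-gain $\mathcal L_2$ stability, with gain at most $\gamma$, on that class.

Let $0<\theta_0<\bar\theta$ be the nominal and maximal pitch angles, and let $\operatorname{sat}$ clip its argument to $[-\theta_0,\bar\theta-\theta_0]$. For $\mu\in(0,1]$, the *sector bound* at $y$ is

$$y\operatorname{sat}(y)\ge\mu y^2. \tag{1}$$

Put $m=\min\{\theta_0,\bar\theta-\theta_0\}$. Since $y\operatorname{sat}(y)\ge|y|\min\{|y|,m\}$, Eqn. (1) holds whenever $|y|\le m/\mu$. In particular, it holds on any ball $|y|\le r$ with $\mu=\min\{1,m/r\}$.

## 3 Problem Formulation

The model is that of [1]. As there, the two layers are analyzed separately.

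### 3.1 Drive-train Dynamics

The rotor speed satisfies $\dot\omega_r=f(\nu,\omega_r,\boldsymbol\theta)$, where $\nu$ is the wind speed, $\boldsymbol\theta\in\mathbb R^3$ collects the pitch angles, and $f$ is continuously differentiable. Let $f(\nu_0,\omega_{r0},\boldsymbol\theta_0)=0$, and set

$$e=\omega_r-\omega_{r0},\qquad w=\nu-\nu_0,\qquad \widetilde{\boldsymbol\theta}=\boldsymbol\theta-\boldsymbol\theta_0 .$$

The signals $e$ and $w$ are called $\widetilde\omega_r$ and $\widetilde\nu$ in [1]. By the mean value theorem,

$$\dot e=\rho_\omega e+\rho_\nu w+\boldsymbol\rho_\theta^\top\widetilde{\boldsymbol\theta}, \tag{2}$$

where the coefficients are partial derivatives of $f$ at an intermediate point. They may vary arbitrarily in time, subject to the following bounds from [1].

**Assumption 1.** There are positive constants $\bar\rho_\omega,\bar\rho_\nu,\varphi$ and a vector $\boldsymbol\rho_0\in\mathbb R^3$ such that

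$$|\rho_\omega|\le\bar\rho_\omega,\qquad |\rho_\nu|\le\bar\rho_\nu,\qquad \boldsymbol\rho_\theta^\top\boldsymbol\rho_0\ge\varphi .$$

### 3.2 Pitch Systems

Each actuator has nominal damping ratio $\zeta_0>0$, nominal natural frequency $\omega_{n0}>0$, and unknown fault parameters $\delta,\rho\in(0,1]$. With $\lambda=2\zeta_0\omega_{n0}$ and $d=\delta\omega_{n0}^2$, its angle responds to the input $\theta_r$ according to

$$\ddot\theta=-\rho\lambda\dot\theta+d(\theta_r-\theta). \tag{3}$$

## 4 Control Development

Fix $\psi>0$. The high-level law of [1] is

$$\dot x=e,\qquad \sigma=e+\psi x,\qquad \widetilde{\boldsymbol\theta}=-\boldsymbol\rho_0\operatorname{sat}(k\sigma),$$

with $k>0$. There $x(0)=0$, but any initial value is allowed here. Substitution in Eqn. (2) gives the closed loop

$$\dot\sigma=(\rho_\omega+\psi)e+\rho_\nu w-\boldsymbol\rho_\theta^\top\boldsymbol\rho_0\operatorname{sat}(k\sigma). \tag{4}$$

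Theorem 1 of [1] asserts that the $\mathcal L_2$-gain from $w$ to $e$ is at most $\gamma$ if

$$k\mu\varphi\ge1+\frac{(\bar\rho_\omega+2\psi)^2}{4\psi}+\frac{\bar\rho_\nu^2}{4\gamma^2}. \tag{5}$$

Here $\mu$ is the sector constant of Eqn. (1), which the proof in [1] applies at $y=k\sigma(t)$. The statement below makes this explicit.

**Theorem 1.** *Let Assumption 1 hold and let $\gamma>0$. Suppose that $k$ satisfies Eqn. (5), or only the weaker condition*

$$k\mu\varphi\ge a+b,\qquad\text{where}\quad a=\bar\rho_\omega+\psi,\quad b=\bar\rho_\nu/\gamma. \tag{6}$$

*Set $V=\sigma^2+(a+b)\psi x^2$. Then the closed loop (4) is $\gamma$-dissipative, with $S=V/b$, along solutions on which $k\sigma$ satisfies the sector bound (1). In particular, for every $w\in\mathcal L_{2e}$ and every such solution on $[0,T]$,*

$$\|e\|_T^2+V(T)/b\le\gamma^2\|w\|_T^2+V(0)/b, \tag{7}$$

*so the $\mathcal L_2$-gain from $w$ to $e$ on these solutions is at most $\gamma$.*

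**Proof.** Condition (5) implies (6), because $(\bar\rho_\omega+2\psi)^2\ge4\psi a$ and $1+b^2/4\ge b$.

Since $\psi x=\sigma-e$ and $\dot x=e$, we have $\dot V=2\sigma\dot\sigma+2(a+b)(\sigma e-e^2)$. Insert Eqn. (4), use Assumption 1 with (1) and (6), and apply $2pq\le p^2+q^2$ to each product:

$$
\begin{aligned}
\dot V&\le 2a|\sigma e|+2b|\sigma\,\gamma w|-2(a+b)\sigma^2+2(a+b)(\sigma e-e^2)\\
&\le a(\sigma^2+e^2)+b(\sigma^2+\gamma^2w^2)-(a+b)(\sigma^2+e^2)\\
&=b\,(\gamma^2w^2-e^2).
\end{aligned}
$$

Dividing by $b$ and integrating gives (7). $\blacksquare$

The weight $a+b$ is what shortens the argument. With it, the feedback and the integrator together contribute at most $-(a+b)(\sigma^2+e^2)$. The share $a$ absorbs the term $(\rho_\omega+\psi)e$, and the share $b$ absorbs the wind and leaves $-be^2$. The speed error therefore appears directly, and $\|e\|_T$ never has to be compared with $\|\sigma\|_T$.

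**Remark 1.** The intermediate gain bound of [1], from $w$ to $\sigma$, also holds under (6). For the function $\sigma^2+a\psi x^2$, the same computation bounds the derivative by $b(\gamma^2w^2-\sigma^2)$. Moreover, Eqn. (1) is the only property of $\operatorname{sat}$ used. Without saturation it holds everywhere with $\mu=1$, so the proof also gives the global result [2, Theorem 1].

The next proposition is not needed for Theorem 1. It shows when the sector bound is automatic, and that no proof from Assumption 1 can dispense with it. Part (i) is the usual level-set argument for saturated systems; see [7].

**Proposition 1.** *(i) Under Assumption 1 and condition (6), suppose that*

$$V(0)+b\gamma^2\|w\|_2^2<\Big(\frac{m}{k\mu}\Big)^2 .$$

*Then $k\sigma$ satisfies (1) along the whole solution.*

*(ii) For any constants in Assumption 1, there are an admissible plant (2) and a disturbance $w\in\mathcal L_2$ such that, for all $k,\psi>0$, the solution from rest has $e(t)\to\infty$.*

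**Proof.** (i) Initially $|k\sigma|<m/\mu$. If $T$ were the first time with $|k\sigma(T)|=m/\mu$, then (7) would apply on $[0,T]$. It would give $\sigma(T)^2\le V(T)<(m/(k\mu))^2$, a contradiction.

(ii) Take the constant coefficients

$$\rho_\omega=\bar\rho_\omega,\qquad\rho_\nu=\bar\rho_\nu,\qquad\boldsymbol\rho_\theta^\top\boldsymbol\rho_0=\varphi, \tag{8}$$

and put $h=\varphi\bar\theta/\bar\rho_\omega$. Since $\operatorname{sat}\le\bar\theta$,

$$\dot e\ge\bar\rho_\omega(e-h)+\bar\rho_\nu w .$$

Let $\bar\rho_\nu w=(\bar\rho_\omega+2)h$ on $[0,1]$, and let $w=0$ afterwards. On $[0,1]$ we have $\dot e\ge\bar\rho_\omega e+2h$, so $e(1)\ge2h$. Hence $e(t)-h\ge h\exp(\bar\rho_\omega(t-1))$ for $t\ge1$. $\blacksquare$

Next consider the low-level layer. As in the proof of [1, Theorem 2], the desired angle $\theta_d$ and the fault parameters are constant. Let $\varepsilon=\theta-\theta_d$ and $z=\dot\varepsilon+\lambda\varepsilon$. The control and adaptation laws of [1] are

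$$\theta_r=\theta-k_\theta z+\widehat\eta\,\dot\theta,\qquad \dot{\widehat\eta}=-\alpha z\dot\theta .$$

With $\widetilde\eta=\widehat\eta-(\rho-1)\lambda/d$, Eqn. (3) gives

$$\dot\varepsilon=z-\lambda\varepsilon,\qquad \dot z=-dk_\theta z+d\,\widetilde\eta\,\dot\varepsilon,\qquad \dot{\widetilde\eta}=-\alpha z\dot\varepsilon . \tag{9}$$

Weighting the filter state by the feedback gain works here too.

**Theorem 2.** *Let $\theta_d,\delta,\rho$ be constant, and let $k_\theta,\alpha>0$. Then the origin of (9) is Lyapunov stable, every solution is bounded, and $z,\varepsilon,\dot\theta\to0$ from every initial state.*

**Proof.** For $U=z^2+(d/\alpha)\widetilde\eta^{\,2}+dk_\theta\lambda\varepsilon^2$, the terms containing $\widetilde\eta$ cancel in the derivative, and

$$\dot U=-2dk_\theta(z^2-\lambda\varepsilon z+\lambda^2\varepsilon^2)\le-dk_\theta(z^2+\lambda^2\varepsilon^2).$$

This gives stability, boundedness, existence for all $t\ge0$, and $z,\varepsilon\in\mathcal L_2$. Since $\widetilde\eta$ is bounded, Eqn. (9) gives $\dot\varepsilon,\dot z\in\mathcal L_2$. Thus $z^2+\varepsilon^2$ has an integrable derivative and so has a limit. The limit is zero because $z^2+\varepsilon^2$ is integrable. Finally, $\dot\theta=z-\lambda\varepsilon\to0$. $\blacksquare$

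The limit argument is a standard substitute for Barbălat's lemma; see [8]. The conclusion is the global asymptotic stability of the tracking error established in [1]. It cannot include $\widetilde\eta\to0$, since every point with $\varepsilon=z=0$ is an equilibrium.

## 5 Numerical Results

The 5 MW example of [1] has $\bar\rho_\omega=1.5$, $\bar\rho_\nu=1$, $\varphi=0.15$, $\psi=0.5$ and $\gamma=0.25$. The threshold reported there corresponds to $\mu=1$, that is, to unsaturated operation. This section evaluates the formulas at these values and reports no new simulation.

For comparison, the plant (8) gives a necessary condition. On a finite horizon, any disturbance can be scaled down so that the solution from rest does not saturate. A gain bound $\gamma$ must therefore also hold for the linear loop, whose transfer function is

$$\frac{\bar\rho_\nu s}{s^2+(k\varphi-\bar\rho_\omega)s+k\varphi\psi}.$$

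Stability requires $k\varphi>\bar\rho_\omega$. Evaluation at $s=j\sqrt{k\varphi\psi}$ then gives $k\varphi\ge\bar\rho_\omega+\bar\rho_\nu/\gamma$. For $\mu=1$, the threshold for $k$ in (6) is thus within $\psi/\varphi$ of the best possible.

| Condition | Threshold for $k$ |
|---|---|
| Sufficient, Eqn. (5), from [1] | 54.17 |
| Sufficient, Eqn. (6) | 40 |
| Necessary over the class in Assumption 1 | 36.67 |

For the value $k=55$ used in [1], Theorem 1 certifies $\gamma=0.16$ in place of $0.25$ during unsaturated operation.

## 6 Conclusion

Under the plant bounds and the sector bound used in [1], the high-level $\mathcal L_2$-gain theorem follows from one energy function and the inequality $2pq\le p^2+q^2$. The proof treats the speed error directly and lowers the gain requirement to $k\mu\varphi\ge\bar\rho_\omega+\psi+\bar\rho_\nu/\gamma$. The same weighting gives the low-level convergence for a constant fault and command.

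## 7 Future Work

For $\mu=1$, the sufficient and necessary conditions above differ by the term $\psi$, and the exact threshold for time-varying coefficients is not determined here. A gain bound for the two layers coupled together, with a time-varying fault, is also outside the scope of this paper.
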